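# Shrinkage versus expansion in minimax estimation of normal precisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats the estimation of the precisions of $k\ge2$ normal distributions under squared error loss, with degrees of freedom $n_i>4$. The James-Stein type and empirical Bayes improvements on the best usual estimator expand it, and we ask whether expansion can be avoided. Let $n_*=\max_i n_i$. It is shown that the best usual estimator is dominated by an estimator whose mean squared norm is nowhere larger if and only if $\sum_i(n_*-n_i)>n_*-4$, or equality holds and at least three of the $n_i$ equal $n_*$. Under this condition, explicit improvements with a smaller norm at every sample point are constructed. Otherwise, a sharp lower bound is obtained for the worst-case expansion of any improvement, and a James-Stein type estimator attains it. For $k\ge3$, the Euclidean norm is the only $p$-norm for which the answer depends on the degrees of freedom.

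*Key words and phrases:* Chi-square identity, decision theory, expansion estimator, information inequality, James-Stein estimator, Liouville theorem, shrinkage estimator, simultaneous estimation, unbalanced design.

## 1 Introduction

This paper is about the direction in which an inadmissible estimator has to be moved in order to improve it. For normal means, the improvements of Stein (1956) and James and Stein (1961) shrink the usual estimator. Berger (1980), who studied gamma scale parameters and their reciprocals, found that scale problems behave differently: two populations may suffice for inadmissibility, and the correction may point away from the origin. DasGupta (1986) obtained further improvements under weighted quadratic losses. For normal precisions, Tsukuma and Kubokawa (2009) dominated the unbiased estimator by both shrinkage and expansion estimators, whereas their James-Stein type, empirical Bayes and hierarchical Bayes improvements on the minimax estimator are all expansions. More recently, Li and Komaki (2026) determined the dimensions in which the Jeffreys predictive density is admissible in gamma models. To our knowledge, it has not been asked whether the expansion of the minimax estimator is forced by the problem or is only a feature of the known constructions.

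Let $s_1,\dots,s_k$ be independent with $s_i\sim\sigma_i^2\chi^2_{n_i}$. We assume throughout that $k\ge2$ and $n_i>4$. The vector $\eta=(\sigma_1^{-2},\dots,\sigma_k^{-2})^t$ ranges over $\mathbb R_+^k=(0,\infty)^k$, and an estimator $\delta=\delta(s)$ of $\eta$ has risk
$$R(\delta,\eta)=E\big[\|\delta-\eta\|^2\big].$$
The usual estimators are $\delta^c=(c_1/s_1,\dots,c_k/s_k)^t$ with $c_i>0$. The choices $c_i=n_i$, $n_i-2$ and $n_i-4$ give the maximum likelihood estimator $\delta^{ML}$, the unbiased estimator $\delta^{UB}$ and the best usual estimator $\delta^{BU}$. The last has risk $\sum_i2\eta_i^2/(n_i-2)$. It is called the minimax estimator by Tsukuma and Kubokawa (2009), since it is minimax when the loss is divided by this quantity.

As in the geometric discussion of that paper, we use the inner product $\langle u,v\rangle=E[u^tv]$, which depends on $\eta$. We say that $\delta$ *shrinks* $\delta^c$ if
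$$E\big[\|\delta\|^2\big]\le E\big[\|\delta^c\|^2\big]\quad\text{for every }\eta,$$
and that it *expands* $\delta^c$ if the reverse inequality holds for every $\eta$. The inequality $\|\delta(s)\|\le\|\delta^c(s)\|$ for all $s$ is a stronger, pointwise form of shrinkage. Our aims are (1) to determine when $\delta^{BU}$ is dominated by an estimator that shrinks it, and (2) to measure the unavoidable expansion in the remaining cases.

The answer depends on the imbalance of the degrees of freedom. Put
$$m_i=n_i-4,\qquad M=\sum_{i=1}^km_i,\qquad m_*=\max_im_i,\qquad I=\{i:m_i=m_*\},\qquad r=|I|,$$
and define
$$\kappa=\sum_{i=1}^k\Big(1-\frac{m_i}{m_*}\Big)=k-\frac M{m_*}.$$
We prove that $\delta^{BU}$ is dominated by a shrinkage estimator if and only if
$$\kappa>1,\qquad\text{or}\qquad\kappa=1\ \text{ and }\ r\ge3.\tag{1.1}$$
The criterion is the same for pointwise shrinkage. Thus improvement by shrinkage is impossible for two populations, and for any number of populations with equal degrees of freedom. For three populations it is possible exactly when one of $m_1,m_2,m_3$ exceeds the sum of the other two. The impossibility results cover all estimators. They assume no smoothness, no equivariance and no sign condition on an unbiased estimator of the risk difference.

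Section 2 constructs shrinkage improvements under (1.1). Section 3 shows that, when (1.1) fails, the James-Stein type estimator of Tsukuma and Kubokawa (2009) has the least worst-case expansion ratio among all improvements. Section 4 treats other norms and shows that pointwise shrinkage estimators are never admissible. Section 5 shows that $\delta^{UB}$ is dominated by an expansion estimator if and only if $k\ge3$, and that $\delta^{ML}$ never is. A geometric interpretation and numerical examples are given in Sections 6 and 7.

## 2 Minimax estimation via shrinkage estimators

### 2.1 General condition for improvement

For a usual estimator $\delta^c$, put $d_i=(n_i-c_i)/2$. For a vector field $g$ on $\mathbb R_+^k$, define
$$\mathcal Dg(s)=\sum_{i=1}^k\Big\{\partial_ig_i(s)+(d_i-1)\frac{g_i(s)}{s_i}\Big\},$$
where $\partial_i$ is the derivative in the $i$th argument. The values of $d_i$ for $\delta^{ML}$, $\delta^{UB}$ and $\delta^{BU}$ are $0$, $1$ and $2$.

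Suppose that $g$ is locally Lipschitz and that
$$s_ig_i(s)\ \text{ and }\ s_i^2\,\partial_ig_i(s)\ \text{ are bounded for each }i.\tag{2.1}$$
Since $n_i>4$, integration by parts produces no boundary terms. It gives the chi-square identity in the form
$$\langle g,\eta-\delta^c\rangle=2E[\mathcal Dg].\tag{2.2}$$
Hence $\delta=\delta^c+g$ satisfies
$$R(\delta,\eta)-R(\delta^c,\eta)=E\big[\|g\|^2-4\mathcal Dg\big],\qquad\|\delta\|^2-\|\delta^c\|^2=\|g\|^2+2g^t\delta^c.\tag{2.3}$$
In the rest of this section $\delta^c=\delta^{BU}$, and we seek $g$ that makes both differences negative.

### 2.2 James-Stein type estimators with indefinite matrices

Let $A=\mathrm{diag}(a_1,\dots,a_k)$ be nonsingular. For $\varepsilon>0$, consider
$$\delta^A=\delta^{BU}+\varepsilon\frac{As}{Q},\qquad Q=\|As\|^2.$$
Corrections of this form were used for normal means by Berger (1976) and Tan (2015), with nonnegative definite $A$. Here $A$ will have entries of both signs.

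Condition (2.1) holds. The weights $a_i^2s_i^2/Q$ sum to one, so that
$$\mathcal D\Big(\frac{As}Q\Big)=\frac2Q\Big(\sum_ia_i-\sum_ia_i\frac{a_i^2s_i^2}Q\Big)\ge\frac{2\nu(A)}Q,\qquad\nu(A)=\sum_ia_i-\max_ia_i.\tag{2.4}$$
It follows from (2.3) that
$$R(\delta^{BU},\eta)-R(\delta^A,\eta)\ge\varepsilon\{8\nu(A)-\varepsilon\}E[1/Q],\tag{2.5}$$
and that $\|\delta^A\|^2-\|\delta^{BU}\|^2=\varepsilon(\varepsilon+2\sum_im_ia_i)/Q$. This proves the following proposition.

**Proposition 2.1** *If $0<\varepsilon<\min\{8\nu(A),\,-2\sum_im_ia_i\}$, then $\delta^A$ has strictly smaller risk than $\delta^{BU}$ at every $\eta$, and strictly smaller norm at every $s$.*

Suppose that $\kappa>1$, and label the populations so that $m_1=m_*$. Since $k-1-\kappa=(M-m_*)/m_*>0$, we can choose a positive $a$ with
$$k-1-\kappa<a<k-2.$$
For $A=\mathrm{diag}(-a,1,\dots,1)$,
$$\nu(A)=k-2-a>0,\qquad\sum_im_ia_i=m_*(k-1-\kappa-a)<0.$$
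Thus Proposition 2.1 applies for small $\varepsilon$. Since $\delta_1^A\ge(m_*-\varepsilon/a)/s_1$, all the components are positive if also $\varepsilon<am_*$.

### 2.3 Logarithmic estimators in the boundary case

Let $\kappa=1$, that is, $M=(k-1)m_*$, and let $r\ge3$. Define
$$\ell_i=1+\log\frac{\|s\|}{s_i}\quad(i\in I),\qquad\Lambda=\sum_{i\in I}\ell_i,\qquad F=\frac1{k-1}\Big(\frac1\Lambda-\frac1{4\Lambda^2}\Big).$$
Put $H_i=\ell_i/\Lambda^2$ for $i\in I$ and $H_i=0$ otherwise. Consider
$$\delta^L=\delta^{BU}+\varepsilon h,\qquad h_i=\frac{s_i(F-H_i)}{\|s\|^2}.$$

**Proposition 2.2** *Assume that $\kappa=1$, $r\ge3$ and $0<\varepsilon<\min(2,m_*/2)$. Then $\delta^L$ has positive components, strictly smaller risk than $\delta^{BU}$ at every $\eta$, and strictly smaller norm at every $s$.*

**Proof.** Write $z_i=s_i^2/\|s\|^2$. We have $s_i\partial_i\ell_i=z_i-1$ and $s_i\partial_i\ell_j=z_i$ for $j\ne i$. These quantities are bounded and $\ell_j\ge1$, so $h$ satisfies (2.1).

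The function $F$ is homogeneous of degree zero, so that $\sum_is_i\partial_iF=0$. Therefore
$$\|s\|^2\mathcal Dh=2(k-1)F-2\sum_{i\in I}H_i+\sum_{i\in I}(2z_iH_i-s_i\partial_iH_i).$$
Here $\sum_iH_i=1/\Lambda$, and for $i\in I$,
$$s_i\partial_iH_i=\frac{z_i-1}{\Lambda^2}-\frac{2\ell_i(rz_i-1)}{\Lambda^3}.$$
Substitution gives
$$\|s\|^2\mathcal Dh=\frac{r-2}{\Lambda^2}-\frac1{2\Lambda^2}+\sum_{i\in I}z_i\Big(\frac{2\ell_i-1}{\Lambda^2}+\frac{2r\ell_i}{\Lambda^3}\Big)\ge\frac1{2\Lambda^2}.\tag{2.6}$$

Both $F$ and $H_i$ lie in $[0,1/\Lambda]$, so $\|h\|^2\le1/(\Lambda^2\|s\|^2)$. Also,
$$\|s\|^2h^t\delta^{BU}=MF-\frac{m_*}\Lambda=-\frac{m_*}{4\Lambda^2}.$$
For $g=\varepsilon h$, we obtain
$$\|g\|^2-4\mathcal Dg\le\frac{\varepsilon(\varepsilon-2)}{\Lambda^2\|s\|^2}<0,\qquad\|g\|^2+2g^t\delta^{BU}\le\frac{\varepsilon(\varepsilon-m_*/2)}{\Lambda^2\|s\|^2}<0,$$
and (2.3) applies. Finally, $g_i\ge-\varepsilon/s_i>-m_*/s_i$ for $i\in I$, and $g_i>0$ otherwise. ■

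## 3 Necessity of expansion

Let $\delta=\delta^{BU}+g$ be any estimator that dominates $\delta^{BU}$. Then $g$ is nonzero on a set of positive measure, so $2\langle g,\eta-\delta^{BU}\rangle\ge\langle g,g\rangle>0$ for every $\eta$. We may therefore define the *expansion ratio*
$$\rho(\delta,\eta)=\frac{\langle g,\delta^{BU}\rangle}{\langle g,\eta-\delta^{BU}\rangle}.$$
It compares the movement of the estimator away from the origin with its movement toward the true value. By expanding the squares, we see that
$$E\|\delta\|^2-E\|\delta^{BU}\|^2=\rho(\delta,\eta)\{R(\delta^{BU},\eta)-R(\delta,\eta)\}+\{1+\rho(\delta,\eta)\}\langle g,g\rangle.\tag{3.1}$$

The James-Stein type estimator of Tsukuma and Kubokawa (2009) is
$$\delta^{JS}=\delta^{BU}+\frac{4(k-1)}{\|s\|^2}s.$$
Since $\mathcal D(s/\|s\|^2)=2(k-1)/\|s\|^2$, it dominates $\delta^{BU}$ by (2.3). Since $s^t\delta^{BU}=M$, the identity (2.2) shows that its expansion ratio is the constant
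$$\rho_0=\frac M{4(k-1)}.$$

**Theorem 3.1** *Assume that (1.1) fails. Then every estimator $\delta$ dominating $\delta^{BU}$ satisfies*
$$\sup_\eta\rho(\delta,\eta)\ge\rho_0.$$
*Equality holds for $\delta^{JS}$.*

The proof uses two lemmas. The first turns an exact risk comparison into a differential inequality on the parameter space. It is a version of the information inequality method of Hodges and Lehmann (1951) and Stein (1956), applied to the statistics $g_i/s_i$. We state it for a general $\delta^c$, and we use the variances $x_i=\sigma_i^2$ as coordinates.

**Lemma 3.1** *Let $\delta^c+g$ dominate $\delta^c$. Define*
$$b_i(x)=x_iE[g_i/s_i],\qquad\Phi(x)=\sum_ic_i\log x_i,\qquad K=\max_i\frac1{(n_i-2)(n_i-4)}.$$
*Then $b$ is smooth on $\mathbb R_+^k$, and*
$$\langle g,\delta^c\rangle=b^t\nabla\Phi,\qquad\langle g,\eta-\delta^c\rangle=2\mathcal Db,\tag{3.2}$$
$$0<\langle g,g\rangle\le4\mathcal Db,\qquad\|b\|^2\le4K\,\mathcal Db.\tag{3.3}$$

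**Proof.** Both estimators have finite risk, so $\langle g,g\rangle<\infty$ everywhere. By the Cauchy-Schwarz inequality, $g_i/s_i$ is integrable and
$$b_i^2\le\frac{E[g_i^2]}{(n_i-2)(n_i-4)}.\tag{3.4}$$
The model is an exponential family with an open parameter space. Hence $\gamma_i(x)=E[g_i/s_i]$ is smooth and may be differentiated under the integral sign. This yields $2x_i\partial_i\gamma_i=\eta_iE[g_i]-n_i\gamma_i$, and so
$$E[(\eta_i-c_i/s_i)g_i]=2(x_i\partial_i\gamma_i+d_i\gamma_i)=2\{\partial_ib_i+(d_i-1)b_i/x_i\}.$$
Summing over $i$ gives the second identity in (3.2). The first follows from the definitions.

The risk difference is $\langle g,g\rangle-4\mathcal Db$, which is nonpositive, and $g$ is nonzero on a set of positive measure. Together with (3.4), this proves (3.3). ■

The second lemma is a Liouville theorem. Its proof is the standard cutoff argument under a volume growth condition (see Grigor'yan, 1999), with an additional cutoff at the faces of the orthant. The connection between conditions of this kind and admissibility goes back to Brown (1971); see also Brown (1988).

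**Lemma 3.2** *Let $\omega$ be a positive smooth function on $\mathbb R_+^k$ such that*

(i) *$\omega(x)/\prod_ix_i$ is bounded on $(0,T]^k$ for every $T>0$;*

(ii) *$V(T)=\int_{(0,T]^k}\omega\,dx=O(T^2\log T)$ as $T\to\infty$.*

*If a smooth vector field $b$ satisfies $\nabla^t(\omega b)\ge\varepsilon\omega\|b\|^2$ for some $\varepsilon>0$, then $b\equiv0$.*

**Proof.** Let $\chi$ be Lipschitz with compact support in $\mathbb R_+^k$. Multiplying the inequality by $\chi^2$ and integrating by parts gives
$$\varepsilon\int\chi^2\|b\|^2\omega\,dx\le-2\int\chi\,(b^t\nabla\chi)\,\omega\,dx.$$
By the Cauchy-Schwarz inequality,
$$\int\chi^2\|b\|^2\omega\,dx\le\frac4{\varepsilon^2}\int\|\nabla\chi\|^2\omega\,dx.\tag{3.5}$$

Fix integers $1\le J<J'$ and $N\ge1$, and put $S=\sum_{j=J}^{J'-1}1/j$. Let $\zeta$ be the continuous function that equals one on $(0,2^J]$, decreases linearly by $1/(jS)$ on $[2^j,2^{j+1}]$ for $J\le j<J'$, and vanishes afterwards. Let
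$$\xi(u)=\min\{1,(2+N^{-1}\log u)_+\},$$
so that $\int_0^\infty\xi'(u)^2u\,du=1/N$. Take $\chi(x)=\zeta(\max_ix_i)\prod_i\xi(x_i)$. By (i) and (ii),
$$\int\|\nabla\chi\|^2\omega\,dx\le2\sum_{j=J}^{J'-1}\frac{V(2^{j+1})}{4^jj^2S^2}+\frac{C_{J'}}N\le\frac CS+\frac{C_{J'}}N,$$
where $C$ does not depend on $J'$ or $N$, and $C_{J'}$ does not depend on $N$. In (3.5), let $N\to\infty$ and then $J'\to\infty$. Since $S\to\infty$, we get $b=0$ on $(0,2^J]^k$. As $J$ is arbitrary, the lemma follows. ■

**Proof of Theorem 3.1.** Suppose that $\rho(\delta,\eta)\le\lambda$ for all $\eta$, where $0<\lambda<\rho_0$. Apply Lemma 3.1 with $c_i=m_i$. By (3.2),
$$b^t\nabla\Phi\le2\lambda\,\mathcal Db.$$
Put $\alpha=1/(2\rho_0)=2(k-1)/M$, choose $\theta$ with $\alpha<\theta<1/(2\lambda)$, and define
$$w=\frac1{1+e^{\theta\Phi}},\qquad\omega=w\prod_ix_i.$$
Since $\nabla w=-\theta w(1-w)\nabla\Phi$, it follows from (3.3) that
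$$\nabla^t(\omega b)=\omega\{\mathcal Db-\theta(1-w)b^t\nabla\Phi\}\ge(1-2\lambda\theta)\,\omega\,\mathcal Db\ge\frac{1-2\lambda\theta}{4K}\,\omega\|b\|^2.$$

Condition (i) of Lemma 3.2 holds because $w\le1$. To check (ii), put $\beta_i=2-\alpha m_i$. Then
$$\sum_i\beta_i=2,\qquad\min_i\beta_i=\frac{2m_*(1-\kappa)}M,$$
and the minimum is attained exactly on $I$. Moreover,
$$\omega(x)=f(\Phi(x))\prod_ix_i^{\beta_i-1},\qquad f(u)=\frac{e^{\alpha u}}{1+e^{\theta u}}\le e^{-\tau|u|},$$
where $\tau=\min(\alpha,\theta-\alpha)>0$.

If $\kappa<1$, every $\beta_i$ is positive, and $V(T)\le T^2/\prod_i\beta_i$.

If $\kappa=1$, then $\beta_i=0$ for $i\in I$ and $\beta_j>0$ for $j\notin I$. Let $T\ge2$ and fix $x_j\le T$ for $j\notin I$. Substitute $x_i=Te^{-v_i}$ for $i\in I$. Then $\Phi=B-m_*\sum_{i\in I}v_i$, where $B$ does not depend on the $v_i$ and $B\le M\log T$. Hence
$$\int_{(0,T]^r}f(\Phi)\prod_{i\in I}\frac{dx_i}{x_i}=\int_0^\infty f(B-m_*v)\frac{v^{r-1}}{(r-1)!}\,dv\le m_*^{-r}\int_{-\infty}^\infty e^{-\tau|u|}(M\log T+|u|)^{r-1}du.$$
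The integral over the remaining variables contributes the factor $T^2/\prod_{j\notin I}\beta_j$. Thus $V(T)=O(T^2(\log T)^{r-1})$, and $r\le2$ because (1.1) fails.

In both cases Lemma 3.2 gives $b\equiv0$, which contradicts $\mathcal Db>0$. The equality for $\delta^{JS}$ was shown before the theorem. ■

When (1.1) fails, Theorem 3.1 and (3.1) have the following consequence. For any improvement and any $0<\lambda<\rho_0$, there is a parameter value at which the increase in mean squared norm is strictly greater than $\lambda$ times the reduction in risk. Combining this with Section 2, we obtain the characterization announced in Section 1. An estimator is called scale equivariant if $\delta(as)=\delta(s)/a$ for all scalars $a>0$, as is the case for $\delta^A$ and $\delta^L$.

**Corollary 3.1** *The following statements are equivalent.*

(a) *Some estimator dominates $\delta^{BU}$ and shrinks it.*

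(b) *Some smooth, scale equivariant estimator with positive components has strictly smaller risk than $\delta^{BU}$ at every $\eta$ and strictly smaller norm at every $s$.*

(c) *Either $\kappa>1$, or $\kappa=1$ and $r\ge3$.*

## 4 Other norms and admissibility

### 4.1 Shrinkage in the $p$-norm

We keep the squared error loss, but measure the size of an estimate by $\|\delta\|_p=(\sum_i|\delta_i|^p)^{1/p}$ or $\|\delta\|_\infty=\max_i|\delta_i|$. The next theorem shows that, for $k\ge3$, the degrees of freedom matter only at $p=2$.

**Theorem 4.1** (a) *Let $1\le p<2$. No estimator dominating $\delta^{BU}$ satisfies $E\|\delta\|_p^p\le E\|\delta^{BU}\|_p^p$ for all $\eta$.*

(b) *Let $2<p\le\infty$ and $k\ge3$. There is an estimator with strictly smaller risk than $\delta^{BU}$ at every $\eta$ such that $\|\delta(s)\|_p\le\|\delta^{BU}(s)\|_p$ for all $s$.*

**Proof.** (a) Suppose that $\delta=\delta^{BU}+g$ is such an estimator, and put $v_i=(m_i/s_i)^{p-1}$. Convexity gives $|\delta_i|^p\ge(m_i/s_i)^p+pv_ig_i$, so $E[v^tg]\le0$. Adding twice this inequality to the risk inequality yields
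$$E\big[\|g\|^2+2g^t(\delta^{BU}+v-\eta)\big]\le0\quad\text{for every }\eta.\tag{4.1}$$

Since $0<2-p\le1$, we can write
$$q_i(u):=\exp\Big\{-\frac{m_i^{p-1}u^{2-p}}{2(2-p)}\Big\}=\int e^{-u\gamma/2}P_i(d\gamma),$$
where $P_i$ is a positive stable law, or a point mass if $p=1$ (Feller, 1971, Section XIII.6). For $0<\varepsilon<\min_im_i/2$, take the prior density proportional to
$$\prod_i\eta_i^{-n_i/2}\int_{\gamma<\eta_i}(\eta_i-\gamma)^{m_i/2-\varepsilon-1}P_i(d\gamma).$$
This modifies the truncated prior of Tsukuma and Kubokawa (2009) by lowering its exponents and using independent truncation points.

With a suitable normalization of the prior, the marginal density of $s$ and the posterior mean of $\eta_i$ are
$$f_\varepsilon(s)=\prod_is_i^{1+\varepsilon}q_i(s_i),\qquad\mu_i(s_i)=-2\frac d{ds_i}\log\{s_i^{\varepsilon-m_i/2}q_i(s_i)\}=\frac{m_i-2\varepsilon}{s_i}+v_i.$$
The posterior second moment of $\eta_i$ is $\mu_i^2-2\mu_i'\le C(1+s_i^{-2})$, which is integrable against $f_\varepsilon$. Hence $\delta^{BU}$ has finite Bayes risk, and so does $\delta$. It follows that $\eta$, $\delta^{BU}$, $v$ and $g$ are square integrable under the joint measure.

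We may therefore integrate (4.1) against the prior and use Fubini's theorem, which gives
$$\int\Big(\|g\|^2+4\varepsilon\sum_i\frac{g_i}{s_i}\Big)f_\varepsilon\,ds\le0.$$
By the Cauchy-Schwarz inequality,
$$\int\|g\|^2f_\varepsilon\,ds\le16\varepsilon^2\sum_i\int s_i^{-2}f_\varepsilon\,ds.$$
The right side is $O(\varepsilon)$ as $\varepsilon\to0$, because $\int_0^\infty u^{\varepsilon-1}q_i(u)\,du=O(1/\varepsilon)$ and the other factors are bounded. By Fatou's lemma $g=0$ almost everywhere, which contradicts domination.

(b) First let $p<\infty$. Put $A=\mathrm{diag}(-1/2,1,\dots,1)$, $Q=\|As\|^2$ and $W=\sum_{j\ge2}s_1/s_j$. For $\tau>0$, define $\delta=\delta^{BU}+g$ by
$$g=\varepsilon\psi\frac{As}Q,\qquad\psi=(1-W/\tau)_+^2.$$
Condition (2.1) holds because $|s_i\partial_iW|\le W$. Since $(As)^t\nabla W=-3W/2$, we have $(As)^t\nabla\psi\ge0$. Also $\nu(A)=k-5/2\ge1/2$, so (2.4) gives $\mathcal Dg\ge\varepsilon\psi/Q$. Thus the risk difference is at most $\varepsilon(\varepsilon-4)E[\psi/Q]$, which is negative for $0<\varepsilon<4$.

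Write $\delta_i=(m_i/s_i)(1+\xi_i)$, where $\xi_i=\varepsilon\psi a_is_i^2/(m_iQ)$. Then $|\xi_i|\le2\varepsilon/m_i$, and $\xi_1\le0\le\xi_j$ for $j\ge2$. Choose $\varepsilon$ so small that, for all $s$ and $\tau$,
$$|\xi_i|<1,\qquad(1+\xi_1)^p\le1+p\xi_1/2,\qquad(1+\xi_j)^p\le1+2p\xi_j\quad(j\ge2).$$
Where $\psi>0$, we have $s_1/s_j<\tau$ for all $j\ge2$. Hence
$$\|\delta\|_p^p-\|\delta^{BU}\|_p^p\le\frac{p\varepsilon\psi s_1^{2-p}}Q\Big\{2\tau^{p-2}\sum_{j\ge2}m_j^{p-1}-\frac{m_1^{p-1}}4\Big\},$$
which is nonpositive for small $\tau$.

Suppose in addition that $2\tau m_*\le m_1$. Wherever $\psi>0$, we then have $0<\delta_1\le m_1/s_1$ and $0<\delta_j\le2m_j/s_j\le m_1/s_1$ for $j\ge2$. So the same estimator settles $p=\infty$. ■

The case $k=2$, $p>2$ is not decided by this theorem.

### 4.2 Inadmissibility of pointwise shrinkage estimators

Although the estimators of Section 2 dominate $\delta^{BU}$, an admissible estimator cannot shrink it at every sample point. To show this, we use the complete class theorem for the natural parameter of an exponential family (Brown, 1986, Chapter 4; see also Berger and Srinivasan, 1978). In the present model, it states that an admissible estimator equals $-2\nabla\log Z(s)$ almost everywhere, where
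$$Z(s)=\int e^{-s^t\eta/2}\,\Pi(d\eta)$$
is finite on $\mathbb R_+^k$ and $\Pi$ is a nonzero measure on $[0,\infty)^k$.

**Proposition 4.1** *If $\|\delta(s)\|\le\|\delta^{BU}(s)\|$ for all $s$, then $\delta$ is inadmissible.*

**Proof.** Suppose that $\delta$ is admissible. We may assume that $\delta=\delta^{BU}-2\nabla\log q$ with $q=Z\prod_is_i^{m_i/2}$. By continuity, this version satisfies the norm inequality everywhere.

Let $u=(\sqrt{m_1},\dots,\sqrt{m_k})^t$. On the ray $s=au$, $a>0$, we have $\delta^{BU}=u/a$, and so
$$2\frac d{da}\log q(au)=u^t(\delta^{BU}-\delta)\ge\|u\|\,(\|\delta^{BU}\|-\|\delta\|)\ge0.$$
Let $\mathcal C$ be the open cone of those $s$ for which $au/2<s<au$ componentwise for some $a>0$, and put $y=\|s\|^2/M$. If $s\in\mathcal C$ and $y\ge1$, then the corresponding $a$ exceeds one. Since $Z$ is nonincreasing in each coordinate, at such points
$$q(s)\ge2^{-M/2}q(au)\ge q_0:=2^{-M/2}q(u).$$

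Choose a nonzero smooth function $\zeta$ on $\mathbb R_+^k$, homogeneous of degree zero and supported in $\mathcal C$, with $0\le\zeta\le1$. Put
$$h=\varepsilon\,\zeta\,(1-y^{1-k})_+\,y^{-k}\,\frac sq.$$
On $\mathcal C$ we have $\|\nabla\log q\|\le\|\delta^{BU}\|\le C/\|s\|$, so $h$ satisfies (2.1). For $y>1$, direct differentiation gives $\mathcal D(qh)=2\varepsilon(k-1)\zeta y^{1-2k}$. By (2.2),
$$R(\delta+h,\eta)-R(\delta,\eta)=E\Big[\|h\|^2-\frac{4\mathcal D(qh)}q\Big]\le\varepsilon\Big\{\frac{\varepsilon M}{q_0}-8(k-1)\Big\}E\Big[\frac{\zeta y^{1-2k}}q\,1_{\{y>1\}}\Big].$$
For small $\varepsilon$ this is negative at every $\eta$, a contradiction. ■

## 5 Improvement on the unbiased and maximum likelihood estimators

Both $\delta^{UB}$ and $\delta^{ML}$ are dominated by $\delta^{BU}$, which shrinks them. For these estimators the question is the opposite one: can they be improved by expansion? Tsukuma and Kubokawa (2009) showed that $\delta^{UB}$ can when $k\ge3$. The lemmas of Section 3 give the converse.

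**Theorem 5.1** *Let $0<c_i\le n_i$ for all $i$, and put $d=\sum_id_i=\sum_i(n_i-c_i)/2$.*

(a) *If $d>2$, then $\delta^c+2(d-2)s/\|s\|^2$ dominates and expands $\delta^c$.*

(b) *If $d<2$, or if $d=2$ and every $d_i$ is positive, then no estimator both dominates and expands $\delta^c$.*

**Proof.** Part (a) follows from (2.3), because $\mathcal D(s/\|s\|^2)=(d-2)/\|s\|^2$.

For (b), suppose that $\delta^c+g$ dominates and expands $\delta^c$. By Lemma 3.1,
$$b^t\nabla\Phi\ge-\tfrac12\langle g,g\rangle\ge-2\mathcal Db.$$
Since $d_i+c_i/2=n_i/2>2$, there is $\theta\in(0,1/2)$ such that $d_i+\theta c_i\ge2$ for all $i$. Put
$$w=\frac{e^{\theta\Phi}}{1+e^{\theta\Phi}},\qquad\omega=w\prod_ix_i^{d_i-1}.$$
Then
$$\nabla^t(\omega b)=\omega\{\mathcal Db+\theta(1-w)b^t\nabla\Phi\}\ge(1-2\theta)\,\omega\,\mathcal Db\ge\frac{1-2\theta}{4K}\,\omega\|b\|^2.$$

For every $\alpha\in[0,\theta]$ we have $w\le e^{\alpha\Phi}$, and so $\omega\le\prod_ix_i^{d_i+\alpha c_i-1}$. The choice $\alpha=\theta$ gives condition (i) of Lemma 3.2. For (ii), take $\alpha=0$ if $d=2$. If $d<2$, take $\alpha>0$ so small that $d+\alpha\sum_ic_i\le2$. In both cases the numbers $d_i+\alpha c_i$ are positive with sum at most two, so $V(T)=O(T^2)$. Thus $b\equiv0$, which contradicts (3.3). ■

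Since $d=k$ for $\delta^{UB}$ and $d=0$ for $\delta^{ML}$, we get the following corollary.

**Corollary 5.1** *The unbiased estimator is dominated by an expansion estimator if and only if $k\ge3$. The maximum likelihood estimator is not dominated by an expansion estimator for any $k$.*

## 6 Geometric interpretation

The obstruction in Theorem 3.1 cannot be seen at a single parameter value. Indeed, $\delta^{BU}$ and $\eta-\delta^{BU}$ are orthogonal for $\langle\cdot,\cdot\rangle$. For a fixed $\eta_0$ and small $\varepsilon>0$, the correction $\varepsilon(\eta_0-2\delta^{BU})$ therefore lowers both the risk and the mean squared norm at $\eta_0$. The difficulty is to do so at all parameter values at once.

To picture this, regard $x_i$ as the length of a vector in the plane. For $\delta^{BU}$, the measure $\prod_ix_i\,dx$ then corresponds to volume in $\mathbb R^{2k}$, and $\mathcal D$ is the divergence in that space. By Lemma 3.1, an improvement defines a flow $b$ whose divergence is positive and at least a constant times its squared speed. Shrinkage forces $b^t\nabla\Phi<0$, so the flow cannot leave the region
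$$\Big\{x:\prod_ix_i^{m_i}<1\Big\}.$$
The volume that the flow creates must be carried to infinity inside this region.

The substitution in the proof of Theorem 3.1 bounds the volume of the region up to distance $T$ by a multiple of $T^{2\kappa}(\log T)^{r-1}$. Thus $2\kappa$ plays the role of a dimension, and $\kappa>1$ is Stein's requirement that the dimension exceed two.

At $\kappa=1$, the same requirement appears again in the $r$ logarithmic coordinates $\ell_i$. The field $H_i=\ell_i/\Lambda^2$ of Section 2.3 is a James-Stein type correction in those coordinates. Its divergence is $(r-2)/\Lambda^2$, the first term on the right side of (2.6).

## 7 Numerical examples

Table 1 evaluates the criterion for several designs. The first three appear in the simulation study of Tsukuma and Kubokawa (2009), and the last three illustrate the boundary case.

Table 1: Existence of a shrinkage improvement on $\delta^{BU}$, and the least worst-case expansion ratio when there is none.

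| $(n_1,\dots,n_k)$ | $\kappa$ | $r$ | Shrinkage improvement | Least ratio |
|---|---|---|---|---|
| $(5,5,5)$ | $0$ | $3$ | no | $3/8$ |
| $(30,30,30)$ | $0$ | $3$ | no | $39/4$ |
| $(30,10,50)$ | $30/23$ | $1$ | yes | |
| $(7,5,5)$ | $4/3$ | $1$ | yes | |
| $(6,5,5)$ | $1$ | $1$ | no | $1/2$ |
| $(6,6,5,5)$ | $1$ | $2$ | no | $1/2$ |
| $(6,6,6,5,5)$ | $1$ | $3$ | yes | |

**[1]** For $(n_1,n_2,n_3)=(30,10,50)$, take $A=\mathrm{diag}(1,1,-3/4)$ and $\varepsilon=1$. Then $8\nu(A)=2$ and $-2\sum_im_ia_i=5$, so Proposition 2.1 applies.

**[2]** The gain from a shrinkage estimator can be substantial. Let $k=20$, with ten populations having $n_i=5$ and ten having $n_i=50$. Take $a_i=1$ in the first group, $a_i=-0.06$ in the second, and $\varepsilon=30$. Then $8\nu(A)=67.2$ and $-2\sum_im_ia_i=35.2$. By Proposition 2.1, $\delta^A$ dominates $\delta^{BU}$ and has a smaller norm at every sample point.

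When all the precisions equal one, $R(\delta^{BU},\eta)=85/12$ and $E[Q]=\sum_ia_i^2n_i(n_i+2)=443.6$. By (2.5) and Jensen's inequality, the risk is reduced by at least $1116/443.6$, which is more than 35% of the risk of $\delta^{BU}$. By scale equivariance, the same percentage holds for any common value of the precisions. Replacing negative components of $\delta^A$ by zero increases neither the loss nor the norm.
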